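# An Active Set Method for Linearly Constrained Nonsmooth Convex Problems with a Doubly Logarithmic Number of Subproblems

Claude

*Autonomous unpublished manuscript*

A convex function, bounded below but possibly nonsmooth, is to be minimized over a bounded polyhedron of $R^n$ with $m$ constraints and a known interior ball. A deterministic active set method is described which knows the function only through subproblems in which some slacks are held fixed. Each subproblem returns an approximate minimizer, its value and one arbitrary multiplier vector. A feasible point with error at most $l$ is obtained after a number of subproblems which is polynomial in $n$ and $\log m$ and linear in $\log\log(1/l)$. No nondegeneracy assumption is made. Only subproblems are counted: the work needed to select them is exponential in $n$.

*Key words:* Nonsmooth optimization, active set methods, linear constraints, oracle complexity.

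## 1. Introduction

Let $f:R^n\to R$ be a convex function, $A$ an $m\times n$ matrix and $b$ an $m$-vector. We consider the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } Ax\le b .$$

Active set methods replace (P) by a sequence of equality constrained problems. If the steps made inside one subspace are grouped together, an iteration has the following form:

1. select a working set $I$ of independent constraints and a level $\varepsilon_i$ for each $i\in I$;
2. minimize $f$ on the subspace $\{x\mid (Ax)_i=b_i-\varepsilon_i,\ i\in I\}$;
3. use the minimizer and a multiplier vector to make the next selection.

The levels are zero in the method of Rosen [17] and in the strategies of Byrd and Shultz [4]. Nonzero levels appear in $\varepsilon$-active set methods (see, e.g., [18]), which treat nearly active constraints as active.

Panier [16] carried this scheme over to nonsmooth functions, using the bundle algorithm of [12] inside the subspaces. Two difficulties are pointed out in that paper. First, the multiplier vectors at a point form a set, on which a component may take both signs. The usual sign test then fails to designate a constraint to relax, and convergence is proved in [16] under a nondegeneracy hypothesis which excludes this situation. Second, no satisfactory way of choosing and updating $\varepsilon$ was available. Behind both lies the question of how many equality constrained problems it takes to solve (P).

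The general bounds known to us are of two kinds. Those of the first kind do not involve the accuracy but are superpolynomial in the dimension. They come from enumerating the working sets or, when the abstract frameworks of [8] and [13] apply, from randomized subexponential algorithms. In the model of acyclic unique sink orientations, which retains only signs, a superpolynomial lower bound has recently been established [19]. Exponential examples are also known for Wolfe's method [7] and, outside convex programming, for all pivot rules of the classical active set method [3].

Bounds of the second kind are polynomial in the dimension but at least linear in $\log(1/l)$, where $l$ is the error allowed. A subproblem with $n$ working constraints is an evaluation of $f$ and of a subgradient. Cutting plane methods therefore need $O(n\log(1/l))$ subproblems, and this order is optimal if only such evaluations are used [15]. For linear $f$, the simplex method with perturbed bounds has an expected number of pivots polynomial in the inverse of the tolerance, under scaling assumptions [2]. Superlinear rates for active set methods, as in [11], are local and require regularity at the solution.

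We show that the dependence on the accuracy can be reduced exponentially while the dependence on the dimension stays polynomial. Suppose that $f$ is bounded below, that the feasible set lies between two known balls of radii $r$ and $D$ centered at $x_0$, and that the error at $x_0$ is at most $V$. Our method finds a feasible point with error at most $l\le V$ after

$$O\Big(n^3\,(n+\log m)\,\Big(\log m+\log\log\frac{4DV}{rl}\Big)\Big) \tag{1.1}$$

subproblems (Theorem 5.6). The constant is absolute. No smoothness, growth, nondegeneracy or general position hypothesis is made, and the multiplier vectors may be chosen by an adversary. It suffices to solve the subproblems with an error $l/\mathrm{poly}(m)$.

Like the bounds of [15], (1.1) counts calls to an oracle. The computations made between the calls are exponential in $n$. Moreover, levels of either sign are used, so that trial points may be infeasible.

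The method rests on two devices. The first is a relaxing rule which does not test signs: a constraint is relaxed when very large multiplier vectors nearly cancel. It permits a penalty function to be minimized roughly at a cost which does not depend on how steep $f$ is. The second concerns the levels. Each constraint has its own scale, and the vector of the *logarithms* of the right scales is found by a search in which one rough minimization discards a third of the candidates.

Several ideas are borrowed. The search adapts the pyramids and balanced points introduced by Chen, Li and Yannakakis [5] for fixed points of contractions in the maximum norm. That a rough solution reveals something about the scale of single coordinates is the principle of Chubanov's method [6]. The central path is studied on a logarithmic scale in [1]. The weights used in the relaxing rule are accuracy certificates in the sense of [14], and lowering the dimension when a set is found to be thin is familiar from [9].

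Notations are fixed in Section 2 and the method is stated in Section 3. Section 4 deals with the relaxing rule and Section 5 with convergence. Section 6 discusses the limits of the result and shows that a term in $\log m$ cannot be avoided.

## 2. Some definitions and notations

The Euclidean norm is denoted by $|\cdot|$, the maximum norm by $\|\cdot\|$ and the sum norm by $\|\cdot\|_1$. The cardinality of a finite set $K$ is $|K|$, and $t^+=\max\{t,0\}$. The rows of $A$ are $a_1,\dots,a_m$. We write $s(x)=b-Ax$ for the slack vector, $X=\{x\mid s(x)\ge0\}$ for the feasible set and $f^*$ for the optimal value. A point $x\in X$ with $f(x)\le f^*+l$ is an *$l$-solution*.

A *subproblem* is given by a possibly empty set $I$ of indices of linearly independent rows and by real levels $\varepsilon_i$, $i\in I$. For $\kappa\ge0$, a *$\kappa$-answer* to it consists of a point $x$ with $s_i(x)=\varepsilon_i$ for $i\in I$, the value $f(x)$, and a vector $M\in R^I$ such that

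$$f(x')\ge f(x)+\sum_{i\in I}M_i\,(s_i(x')-\varepsilon_i)-\kappa\qquad\forall x'\in R^n. \tag{2.1}$$

In the terminology of [16], $x$ is a $\kappa$-critical point for the shifted constraints and $M$ is one of its $\kappa$-multiplier vectors. A $0$-answer is called *exact*.

If $f$ is bounded below and $\kappa>0$, a $\kappa$-answer exists. Indeed, the infimum of $f$ on the subspace is a finite convex function of the levels. One may take for $M$ a subgradient of that function and for $x$ any point within $\kappa$ of the infimum.

Two classical facts will be used:

- A half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume [10].
- Given $p$ closed half-spaces of $R^n$, at most $(p+1)^n$ patterns of membership occur among the points of $R^n$.

## 3. An active set method

The method receives $A$, $b$, the tolerance $l$ and the numbers $r,D,V$ of the introduction. Its only other information on $f$ comes from $\kappa$-answers.

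### 3.1. Some definitions

We use the constants

$$h=20m+1,\quad H=5h^2,\quad B=8H^2,\quad R=mnB,\quad \Lambda=2^{n+4}nR,$$

$$N=\lceil 27\,n\ln\Lambda\rceil,\qquad \mu=\frac{l}{m+1},\qquad \kappa=\frac{\mu}{2R}.$$

Observe that $\Lambda\ge32R$, $\Lambda\ge 32\cdot2^n$ and $\Lambda\ge64n$.

**Scales and penalties.** A *scale* is a pair $(\sigma,\nu)$, where $\sigma$ is a positive $m$-vector and $\nu\ge\mu$. It defines the scaled slacks $y_i(x)=s_i(x)/\sigma_i$ and the scaled objective $F=f/\nu$. Two convex penalties, both nonnegative with Lipschitz constant $B$, are applied to scaled slacks:

$$p_0(t)=B\,(1-t)^+,\qquad p_1(t)=\max\{\,t-h,\ h(h-t),\ h(h+1)-B(t+1)\,\}.$$

The slope of $p_1$ is $-B$ on $(-\infty,-1)$, $-h$ on $(-1,h)$ and $1$ on $(h,\infty)$.

**Cells.** Let $s_{\min}=\mu r/(2V)$. A *cell* is an integer $m$-vector $k$ with $k_i=\lfloor\log_2s_i(x)\rfloor$ for some $x\in X$ whose slacks are all at least $s_{\min}$. The set of all cells is $K_0$.

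A *center* of a nonempty set $K\subseteq K_0$ is a pair $(w,\theta)\in R^m\times R$ which minimizes the convex function

$$\sum_{k\in K}\max\{\|k-w\|,\ \theta\}-\tfrac13|K|\,\theta. \tag{3.1}$$

This function is coercive, so a center exists. For $\omega\in\{-1,1\}^m$ we set

$$K^{\rm in}=\{k\in K\mid \|k-w\|\le\theta\},$$

$$K^\omega=\{k\in K\mid \max_i\omega_i(k_i-w_i)=\|k-w\|\ge\theta\}.$$

### 3.2. The algorithm

We begin with the inner procedure. Given a scale and a penalty $p\in\{p_0,p_1\}$, it attempts to minimize $F+G$, where $G=\sum_{i=1}^mp(y_i)$.

*Step a.* Select $n$ of the vectors $a_i/\sigma_i$ whose determinant has the largest absolute value. For notational convenience, suppose that their indices are $1,\dots,n$. Use $z=(y_1,\dots,y_n)$ as coordinates and regard $F$ and $G$ as functions of $z$. Set $I=\{1,\dots,n\}$ and start with an empty list of *stored equations*.

*Step b.* Set $Q=Q_1=[-2R,2R]^I$. For $q\in R^I$, let $L(q)$ be the point $z$ which satisfies $z_I=q$ and the stored equations. For $t=1,\dots,N$ do the following.

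- Let $q_t$ be the center of gravity of $Q_t$. Obtain a $\kappa$-answer for the set $I$ and the levels $\varepsilon_i=\sigma_i(q_t)_i$.
- Call its point $z_t$. Define $u_t$ by $(u_t)_i=\sigma_iM_i/\nu$ for $i\in I$ and $(u_t)_i=0$ otherwise.
- Choose $v_t\in\partial(G\circ L)(q_t)$. Set $g_t=(u_t)_I+v_t$ and $\tau_t=1/\max\{1,\|u_t\|\}$.
- If $g_t=0$, leave the loop. Otherwise set $Q_{t+1}=\{q\in Q_t\mid\langle g_t,q-q_t\rangle\le0\}$.

*Step c.* Find weights $\alpha_t\ge0$ with sum 1, at most $n+2$ of them nonzero, such that

$$\sum_t\alpha_t\tau_t\langle g_t,q_t-q\rangle\le\Lambda^{-10}\qquad\forall q\in Q. \tag{3.2}$$

Set $\bar\tau=\sum_t\alpha_t\tau_t$. If $\bar\tau>\Lambda^{-9}$, go to Step e.

*Step d (relaxing rule).* Let $t$ be an index of largest weight. Store the equation $\langle\tau_tu_t,z-z_t\rangle=0$. Delete from $I$ an index $i$ for which $|(u_t)_i|$ is largest, and go back to Step b.

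*Step e.* Return $\bar z=\sum_t\alpha_t\tau_tz_t/\bar\tau$. Denote by $\bar x$ the same point in the original coordinates and set $\bar y=y(\bar x)$. Evaluate $f(\bar x)$ by one subproblem with $n$ working constraints.

The answers collected in Step b since the start of the procedure define the model

$$\hat F(z)=\max_t\{F(z_t)+\langle u_t,z-z_t\rangle\}-\frac1{2R}.$$

The model can only increase as the procedure advances. Since $\kappa/\nu\le1/(2R)$, Relation (2.1) gives $\hat F\le F$. The returned point is said to be *certified* if

$$F(\bar z)+G(\bar z)\le\hat F(z)+G(z)+\frac1R\qquad\text{whenever }\|z\|\le R. \tag{3.3}$$

This can be checked by linear programming, without any further subproblem.

The complete algorithm is as follows.

*Step 0.* Set $K=K_0$.

*Step 1.* If $K$ is empty, stop and output the recorded point of least value. Otherwise compute a center $(w,\theta)$ of $K$. If $2^\theta\ge H$, go to Step 3.

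*Step 2.* Run the inner procedure with $\sigma_i=2^{w_i}/(4H)$, $\nu=\mu$ and $p=p_0$. Record $\bar x$ if it is feasible. Remove $K^{\rm in}$ from $K$ and go back to Step 1.

*Step 3.* Run the inner procedure with $\sigma_i=2^{w_i+\theta}/H$, $\nu=4^\theta\mu/H^2$ and $p=p_1$. *Accept* $\bar x$ if it is certified and $-2\le\bar y_i\le R-1$ for all $i$.

*Step 4.* If $\bar x$ is not accepted, remove $K^{\rm in}$ from $K$. If it is accepted, set $\omega_i=1$ when $\bar y_i\le h-1$ and $\omega_i=-1$ otherwise, and remove $K^\omega$ from $K$. Go back to Step 1.

### 3.3. Some assumptions

The following is assumed from now on:

- $f$ is convex, finite and bounded below on $R^n$;
- $X$ contains the Euclidean ball of center $x_0$ and radius $r>0$, and is contained in the concentric ball of radius $D$;
- $f(x_0)-f^*\le V$ and $0<l\le V$.

It follows that $A$ has rank $n$ and that $m>n$. We normalize the rows so that $|a_i|=1$, and we discard the constraints with $s_i(x_0)>D$, which are redundant. Then $s_i(x_0)\ge r$, and $s_i\le2D$ on $X$.

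## 4. Study of the relaxing rule

This section concerns one run of the inner procedure.

### 4.1. The procedure is well defined

By Cramer's rule and the choice made in Step a, each $y_i$ is an affine function of $z$ whose linear part has coefficients in $[-1,1]$. Hence, for any two points,

$$\|y-y'\|\le n\|z-z'\|,\qquad |G(z)-G(z')|\le R\|z-z'\|. \tag{4.1}$$

Write the stored equations as $\langle e_j,z\rangle=c_j$, $j=1,\dots,J$, and let $i_1,\dots,i_J$ be the corresponding relaxed indices. In Step d we have $\alpha_t\ge1/(n+2)$, hence $\tau_t\le(n+2)\Lambda^{-9}<1$. Therefore

$$\|e_j\|=|(e_j)_{i_j}|=1,\qquad (e_j)_{i_1}=\dots=(e_j)_{i_{j-1}}=0. \tag{4.2}$$

**Lemma 4.1.** *The affine map $L$ is well defined and satisfies*

$$\|L(q)-L(q')\|\le n2^n\|q-q'\|,\qquad \|z-L(z_I)\|\le2^n\max_j|\langle e_j,z\rangle-c_j|.$$

*In particular, $G\circ L$ has Lipschitz constant $\Lambda/16$, and $\|v_t\|_1\le\Lambda/16$.*

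**Proof.** Given $d\in R^n$, set $\beta=\max_j|\langle e_j,d\rangle|$, with $\beta=0$ if $J=0$. Set also $S_j=\|d_I\|_1+\sum_{j'\ge j}|d_{i_{j'}}|$. From (4.2) we get $|d_{i_j}|\le\beta+S_{j+1}$, so that $S_j+\beta\le2(S_{j+1}+\beta)$. Thus

$$\|d\|_1\le2^n(\|d_I\|_1+\beta).$$

The square system defining $L(q)$ is therefore nonsingular. The two inequalities follow by taking $d=L(q)-L(q')$ and $d=z-L(z_I)$. The last assertion follows from (4.1). □

**Proposition 4.2.** *The weights of Step c exist, and the procedure stops after at most $(n+1)N+1$ subproblems.*

**Proof.** If some $g_t$ vanishes, put all the weight on it. Otherwise, suppose that no convex weights satisfy (3.2). By the minimax theorem there is a point $q\in Q$ with

$$\tau_t\langle g_t,q_t-q\rangle>\Lambda^{-10}\qquad\forall t.$$

We have $\|\tau_tg_t\|_1\le n+\Lambda/16\le\Lambda$, and the diameter of $Q$ is $4R\le\Lambda$. Hence the set $q+\Lambda^{-12}(Q-q)$ is contained in $Q_{N+1}$. Comparing volumes gives $\Lambda^{-12n}\le(1-1/e)^N$, which contradicts the choice of $N$.

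Carathéodory's theorem, applied to the vectors $\tau_t(g_t,\langle g_t,q_t\rangle)$, reduces the number of nonzero weights to $n+2$.

Each passage through Step d shrinks $I$. When $I$ is empty, $u_1$ and $g_1$ vanish and $\bar\tau=1$. Step b is thus executed at most $n+1$ times. □

### 4.2. Multiplier vectors which cancel

The scale is called *adequate* if there is a point $z^\circ$ such that

$$\|z^\circ\|\le R,\qquad F(z)\ge F(z^\circ)-R\|z-z^\circ\|\quad\forall z\in R^n. \tag{4.3}$$

This limits how fast $F$ decreases away from $z^\circ$, but not how fast it increases. For the rest of the section the scale is adequate. Subtracting a constant from $F$ and $\hat F$, we suppose that $F(z^\circ)=0$.

We shall prove that the stored equations nearly hold wherever the model is not large:

$$|\langle e_j,z\rangle-c_j|\le\Lambda^{-6}\big(1+\|z-z^\circ\|+\hat F(z)^+\big)\qquad\forall z\in R^n. \tag{4.4}$$

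Since $\hat F$ only increases, this relation remains true once it has been established.

**Lemma 4.3.** *Suppose that, at the end of an execution of Step b, all the stored equations satisfy (4.4). Then:*

*(i) if $z_I\in Q$ and $\hat F(z)\le\Lambda^2$, we have $\|z-z^\circ\|\le\Lambda/2$ and $|G(z)-G(L(z_I))|\le\Lambda^{-2}$;*

*(ii) the points of that execution satisfy $F(z_t)\ge-\Lambda^2/64$.*

**Proof.** (i) Let $d=\|z-z^\circ\|$. Lemma 4.1, Relation (4.4) and the inequality $\hat F(z^\circ)\le0$ give

$$\|z-L(z_I)\|\le\Lambda^{-5}(1+d+\Lambda^2),\qquad \|z^\circ-L(z^\circ_I)\|\le\Lambda^{-5},$$

$$\|L(z_I)-L(z_I^\circ)\|\le 3Rn2^n=3\Lambda/16.$$

Adding these, we get $(1-\Lambda^{-5})d\le1+3\Lambda/16$, hence $d\le\Lambda/2$. Then $\|z-L(z_I)\|\le2\Lambda^{-3}$, and (4.1) yields the second inequality.

(ii) If $F(z_t)\le0$, part (i) applies to $z_t$. Relation (4.3) then gives $F(z_t)\ge-R\Lambda/2\ge-\Lambda^2/64$. □

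**Proposition 4.4.** *Every stored equation satisfies (4.4).*

**Proof.** We use induction. Consider a passage through Step d, the earlier equations satisfying (4.4). Set

$$\ell_t(z)=\tau_t\langle u_t,z-z_t\rangle,\qquad \ell=\sum_t\alpha_t\ell_t,\qquad\gamma=\Lambda^{-7}/32 .$$

The definition of $\hat F$ and Lemma 4.3(ii) give

$$\ell_t(z)\le\tau_t\big(\hat F(z)^++\Lambda^2/32\big).$$

Since $\bar\tau\le\Lambda^{-9}$, every partial sum of the terms of $\ell$ satisfies

$$\sum_{t\in T}\alpha_t\ell_t(z)\le\Lambda^{-9}\hat F(z)^++\gamma. \tag{4.5}$$

In particular $\ell(z^\circ)\le\gamma$.

On the other hand, $u_t$ vanishes outside $I$. For $z_I\in Q$, Relation (3.2) therefore gives

$$-\ell(z)\le\Lambda^{-10}+\bar\tau\cdot\frac{\Lambda}{16}\cdot4R\le\gamma .$$

This holds on the unit ball around $z^\circ$. Since $\ell$ is affine and $\ell(z^\circ)\le\gamma$, we obtain

$$\ell(z)\ge-\gamma\,(1+2\|z-z^\circ\|)\qquad\forall z\in R^n. \tag{4.6}$$

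Let $t$ be the index selected in Step d. Relation (4.5) with $T=\{t\}$ bounds $\alpha_t\ell_t$ from above. Relation (4.6), together with (4.5) for the other indices, bounds it from below. Thus

$$\alpha_t|\ell_t(z)|\le2\gamma\big(1+\|z-z^\circ\|+\hat F(z)^+\big).$$

As $\alpha_t\ge1/(n+2)$ and $2(n+2)\gamma\le\Lambda^{-6}$, the new equation satisfies (4.4). □

**Proposition 4.5.** *If the scale is adequate, the returned point is certified.*

**Proof.** Set $\beta_t=\alpha_t\tau_t/\bar\tau$, and let $z$ satisfy $z_I\in Q$. For each $t$ of the last execution of Step b,

$$F(z_t)+G(L(q_t))\le\hat F(z)+\frac1{2R}+G(L(z_I))+\langle g_t,q_t-z_I\rangle .$$

Multiply by $\beta_t$ and add. Using convexity, (3.2) and $\bar\tau>\Lambda^{-9}$, we find

$$F(\bar z)+G(L(\bar z_I))\le\hat F(z)+G(L(z_I))+\frac1{2R}+\frac1\Lambda. \tag{4.7}$$

Taking $z=z^\circ$ gives $F(\bar z)\le3R\Lambda/16+1\le\Lambda^2/64$. By Proposition 4.4, Lemma 4.3(i) applies to $\bar z$.

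Now let $\|z\|\le R$. There are two cases.

(i) If $\hat F(z)\le\Lambda^2$, Lemma 4.3(i) applies to $z$ as well. Relation (4.7) becomes

$$F(\bar z)+G(\bar z)\le\hat F(z)+G(z)+\frac1{2R}+\frac1\Lambda+\frac2{\Lambda^2},$$

which implies the inequality in (3.3).

(ii) If $\hat F(z)>\Lambda^2$, then

$$F(\bar z)+G(\bar z)-G(z)\le\Lambda^2/64+R(\Lambda/2+2R)\le\Lambda^2<\hat F(z).\qquad\square$$

## 5. Convergence study

We single out one cell and show that it can be removed only when an $l$-solution is recorded.

### 5.1. A reference point

Let $x^\circ$ minimize $f-\mu\sum_i\ln s_i$ over the interior of $X$. Set $s^\circ=s(x^\circ)$ and $\lambda_i^\circ=\mu/s_i^\circ$. The optimality condition reads

$$f(x)\ge f(x^\circ)+\langle\lambda^\circ,s(x)-s^\circ\rangle\qquad\forall x\in R^n. \tag{5.1}$$

**Lemma 5.1.** *We have $f(x^\circ)\le f^*+m\mu$, and $s_i^\circ\ge s_{\min}$ for all $i$.*

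**Proof.** Note that $\langle\lambda^\circ,s^\circ\rangle=m\mu$. The first inequality follows from (5.1) at a solution of (P). At $x_0$, Relation (5.1) gives $\lambda_i^\circ r\le V+m\mu\le2V$. □

Set $\pi_i=\log_2s_i^\circ$ and $k_i^\circ=\lfloor\pi_i\rfloor$. Then $k^\circ\in K_0$ and $\|k^\circ-\pi\|\le1$. For a given scale, let $y^\circ=y(x^\circ)$ and $u_i^\circ=\sigma_i\lambda_i^\circ/\nu$. Both vectors are positive, and (5.1) becomes

$$F(x)\ge F(x^\circ)+\langle u^\circ,y(x)-y^\circ\rangle\qquad\forall x\in R^n. \tag{5.2}$$

We set $Z=\max\{\|y^\circ\|,\|u^\circ\|\}$.

**Lemma 5.2.** *If $Z\le B$, the point returned by the inner procedure is certified and satisfies*

$$F(\bar x)+G(\bar x)\le F(x^\circ)+G(x^\circ)+1, \tag{5.3}$$

$$\sum_i\big(p(\bar y_i)+u_i^\circ\bar y_i\big)\le\sum_i\big(p(y_i^\circ)+u_i^\circ y_i^\circ\big)+1. \tag{5.4}$$

**Proof.** By (5.2) and (4.1), the coordinate vector $z^\circ$ of $x^\circ$ satisfies (4.3). Proposition 4.5 shows that $\bar x$ is certified. Relation (3.3) at $z^\circ$ gives (5.3), and combining it with (5.2) at $\bar x$ gives (5.4). □

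### 5.2. Two fundamental properties

**Proposition 5.3.** *The cell $k^\circ$ is never removed in Step 4.*

**Proof.** For the scale of Step 3 we have

$$y_i^\circ=H\,2^{\pi_i-w_i-\theta},\qquad u_i^\circ=H\,2^{w_i-\pi_i-\theta},\qquad Z=H\,2^{\|\pi-w\|-\theta}. \tag{5.5}$$

Since $2^\theta\ge H$, it follows that $u_i^\circ y_i^\circ\le1$.

(a) *If $k^\circ\in K^{\rm in}$, then $\bar x$ is accepted.*

In this case $Z\le2H$, so Lemma 5.2 applies and $\bar x$ is certified. Since $p_1(y_i^\circ)\le2H$, the right hand side of (5.4) is at most $m(2H+1)+1$. The $i$th term on the left is at least

- $-2H$ if $\bar y_i\ge-1$;
- $\bar y_i-h$ if $\bar y_i\ge h$;
- $(B-2H)(-1-\bar y_i)-2H$ if $\bar y_i<-1$.

All the terms are thus at least $-2H$, so each is at most $m(4H+1)+1\le5mH$. This gives $\bar y_i\le h+5mH\le R-1$. Since $B-4H>5mH$, it also gives $\bar y_i\ge-2$.

(b) *If $\bar x$ is accepted, then $k^\circ\notin K^\omega$.*

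Let $\eta=1/\max\{1,\|y^\circ-\bar y\|\}$ and $x'=\bar x+\eta(x^\circ-\bar x)$. Then $\|y(x')-\bar y\|\le1$, so (3.3) may be used at $x'$. We can write

$$G(x')-G(\bar x)=-\eta\langle\bar u,y^\circ-\bar y\rangle,$$

where $-\bar u_i$ is the slope of the chord of $p_1$ between $\bar y_i$ and $y_i(x')$, or a subgradient if these points coincide. The form of $p_1$ shows that

$$\bar u_i\ge-1,\qquad\bar u_i\ge h\ \text{ if }\bar y_i\le h-1,\qquad\bar u_i\bar y_i\le h(h+1). \tag{5.6}$$

For the last inequality, note that the product is nonpositive when $\bar y_i\le0$ or $\bar y_i>h+1$, and that $\bar u_i\le h$ when $\bar y_i>0$.

From (3.3), $\hat F\le F$ and the convexity of $F$, we get

$$F(x^\circ)-F(\bar x)\ge\langle\bar u,y^\circ-\bar y\rangle-\frac1{R\eta}\ge\langle\bar u,y^\circ-\bar y\rangle-1-Z .$$

Adding (5.2) at $\bar x$ and using (5.6), we obtain

$$\langle\bar u,y^\circ\rangle+\langle u^\circ,\bar y\rangle\le mh(h+1)+m+1+Z. \tag{5.7}$$

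Suppose now that $k^\circ\in K^\omega$. By (5.5) we have $Z\ge H/2$. Moreover, some index $i$ satisfies

$$\omega_i(\pi_i-w_i)\ge\|k^\circ-w\|-1\ge\|\pi-w\|-2.$$

If $\omega_i=1$, then $y_i^\circ\ge Z/4$ and $\bar u_i\ge h$. If $\omega_i=-1$, then $u_i^\circ\ge Z/4$ and $\bar y_i>h-1$. In both cases one term on the left of (5.7) is at least $(h-1)Z/4=5mZ$.

The other terms satisfy $\bar u_jy_j^\circ\ge-Z$ and $u_j^\circ\bar y_j\ge-2Z$. The left hand side of (5.7) is therefore at least $2mZ$. It follows that

$$Z\le h(h+1)+2\le2h^2<H/2,$$

a contradiction. □

**Proposition 5.4.** *If $k^\circ$ is removed in Step 2, the point $\bar x$ of that step is an $l$-solution.*

**Proof.** We have $2^{\|\pi-w\|}\le2^{\theta+1}\le2H$. Hence $2\le y_i^\circ\le8H^2=B$ and $u_i^\circ=1/y_i^\circ$. Lemma 5.2 applies, and $G(x^\circ)=0$.

The right hand side of (5.4) equals $m+1$. The terms on the left are nonnegative, and a term with $\bar y_i<0$ would be at least $B>m+1$. Thus $\bar x$ is feasible. Finally, (5.3) and Lemma 5.1 give

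$$f(\bar x)\le f(x^\circ)+\mu\le f^*+l.\qquad\square$$

### 5.3. A counting lemma

The first part of the next lemma is a variant of the balanced point lemma of [5].

**Lemma 5.5.** *(i) If $(w,\theta)$ is a center of $K$, then $|K^{\rm in}|\ge|K|/3$, and $|K^\omega|\ge|K|/3$ for every $\omega$.*

*(ii) We have $|K_0|\le(mT+1)^n$, where $T=\log_2\big(8(m+1)DV/(rl)\big)$.*

**Proof.** (i) The right derivative of (3.1) with respect to $\theta$ is $|K^{\rm in}|-|K|/3$, and it is nonnegative at a center.

Next, the term of (3.1) associated with $k$ is the maximum of $\theta$ and of the $2m$ numbers $\pm\omega_i(k_i-w_i)$. Move $(w,\theta)$ in the direction $(-\omega,-1)$. The numbers $\omega_i(k_i-w_i)$ increase at unit rate, and all the others, including $\theta$, decrease at unit rate. The term thus has derivative $1$ if $k\in K^\omega$ and $-1$ otherwise. Hence $2|K^\omega|-|K|+|K|/3\ge0$.

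(ii) The cell of $x$ is determined by which of the inequalities $s_i(x)\ge2^j$ hold, where $j$ is an integer with $s_{\min}<2^j\le2D$. There are at most $mT$ such inequalities. □

### 5.4. Convergence results

**Theorem 5.6.** *Under the assumptions of Section 3.3, and whichever $\kappa$-answers it receives, the algorithm stops and outputs an $l$-solution of (P). The number of subproblems is*

$$O\Big(n^3\,(n+\log m)\,\Big(\log m+\log\log\frac{4DV}{rl}\Big)\Big),$$

*with an absolute constant.*

**Proof.** By Lemma 5.5, each iteration removes at least a third of the remaining cells. The set $K$ is thus empty after $O(n\log(mT))$ iterations. In particular, $k^\circ$ is removed at some time. By Proposition 5.3 this happens in Step 2, and by Proposition 5.4 an $l$-solution is then recorded. The output is feasible and its value is no larger.

By Proposition 4.2, each iteration uses $O(n^2\log\Lambda)=O(n^2(n+\log m))$ subproblems. Multiplying the two bounds gives the result. □

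The same bound governs the identification of the active subspace. Here again nothing is required of the multipliers.

**Theorem 5.7.** *Suppose in addition that $f$ has bounded level sets, that the answers are exact, and that (P) has a unique solution $x^*$, with active set $I^*$. Suppose also that $x^*$ is the only minimizer of $f$ on $\{x\mid s_i(x)=0,\ i\in I^*\}$. Then there is a number $l^*\in(0,V]$ such that every $l^*$-solution $x$ satisfies*

$$s_i(x)<s_j(x)\qquad\forall i\in I^*,\ j\notin I^*.$$

*For any such number, a run of the algorithm with $l\le l^*$, followed by $n+1$ further subproblems, yields $x^*$.*

**Proof.** As $X$ is compact, the sets of $l$-solutions shrink to $x^*$ when $l\to0$. Hence $l^*$ exists.

Scan the constraints in order of increasing slack at the output of the algorithm, and keep each row which is independent of those already kept. Starting from the empty set, this produces $n+1$ nested working sets. Since the indices of $I^*$ come first, one of these sets is a basis of the rows of $I^*$. With zero levels, its subproblem returns $x^*$. Thus $x^*$ is the best feasible point among the answers to these $n+1$ subproblems with zero levels. □

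The two uniqueness hypotheses hold for every strictly convex $f$, and whenever the solution of (P) is unique and is a vertex of $X$.

## 6. Limits of the result

The doubly logarithmic rate depends on the constraints being finite in number. When $X$ approximates a curved set closely enough, the order $\log(1/l)$ is again necessary, even in the plane. The proof is given in the appendix.

**Proposition 6.1.** *There are absolute constants $c,C>0$ with the following property. For each $m\ge4$ there is a polygon $X\subset R^2$ with $m$ constraints, $r=1/4$ and $D=2$, such that, for $V=2$ and $0<l<1$, any deterministic method which finds an $l$-solution from exact answers needs at least*

$$c\log\min\{m,1/l\}-C$$

*subproblems for some $f$ satisfying the assumptions of Section 3.3.*

The algorithm is not proposed for numerical use. It handles up to $(mT+1)^n$ cells and computes centers of gravity. Furthermore, (1.1) improves on the cutting plane bound only when $\log(DV/(rl))$ exceeds a polynomial in $n$ and $\log m$. We do not know whether the auxiliary work can be made polynomial, nor whether the term in $\log\log$ can be removed from a bound polynomial in $n$ and $m$.

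## Appendix

**Proof of Proposition 6.1.** Let $\psi$ be the maximum of the tangents to $t^2/2$ at $m-1$ equally spaced points of $[-1,1]$, including the endpoints. Then $0\le t^2/2-\psi(t)\le(m-2)^{-2}$ on $[-1,1]$. Take

$$X=\{(t,\xi)\mid\psi(t)\le\xi\le1\},\qquad x_0=(0,\tfrac12),\qquad f(t,\xi)=\max\{\xi+\varphi(t),-2\}.$$

Here $\varphi$ will be a strictly convex $C^2$ function equal to $t^2/2$ outside $[-1,1]$. Such a function satisfies $\varphi\ge-1/2$ and $\varphi(0)\le1/2$. Hence $f=\xi+\varphi$ on $X$, and the stated values of $r,D,V$ are valid.

(i) Fix a $C^2$ function $\beta$ which vanishes outside $[-1,1]$ and satisfies $\beta(t)=t$ on $[-1/4,1/4]$. Choose $a\in(0,1/8]$ with $2a|\beta''|\le1/2$, and set $\rho=a/2$. Starting from $\varphi_0(t)=t^2/2$ and $t_0=0$, define, with a choice of sign at each stage,

$$\varphi_{k+1}(t)=\varphi_k(t)\mp2a\rho^{2k}\beta\big((t-t_k)/\rho^k\big),\qquad t_{k+1}=t_k\pm a\rho^k .$$

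Let $J_k=[t_k-\rho^k,t_k+\rho^k]$. By induction, these intervals are nested, $\varphi_k''\ge1/2$ everywhere, and

$$\varphi_k(t)+t^2/2=(t-t_k)^2+\text{const}\qquad\text{on }J_k .$$

In particular $\varphi_k'(J_k)=-J_k$. The later stages change nothing outside $J_k$. The two choices of sign give disjoint intervals $J_{k+1}$, and hence also disjoint ranges of slopes on them.

(ii) We answer subproblem number $k+1$ while choosing the sign which defines $\varphi_{k+1}$.

- If the subspace is the whole plane, return $(2,-5)$ and choose either sign.
- If it is a point, choose the sign so that its abscissa is outside $J_{k+1}$.
- If it is a line, it has a finite slope $\alpha$. Choose the sign so that $-\alpha\notin\varphi_{k+1}'(J_{k+1})$, and return the minimizer of $\xi+\varphi_{k+1}(t)$ on the line. Its abscissa is outside $J_{k+1}$.

The multiplier vector is derived from the subgradient $(\varphi'_{k+1}(t),1)$ if $\xi+\varphi_{k+1}(t)>-2$, and is zero otherwise. Each answer remains exact for all later choices of sign.

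(iii) Suppose that the method stops after $k$ subproblems, at a point of abscissa $\bar t$. Choose the next sign so that $|\bar t-t_{k+1}|\ge a\rho^k$, and take $\varphi=\varphi_{k+1}$. Let $t'\in[-1,1]$ be the point at distance $a\rho^k$ from $t_{k+1}$ in the direction of $\bar t$.

If the output is an $l$-solution, the convexity of $\varphi+\psi$ gives

$$(\varphi+\psi)(t')\le(\varphi+\psi)(t_{k+1})+l .$$

The function $\varphi(t)+t^2/2$ is minimized at $t_{k+1}$ and has second derivative at least $3/2$. Therefore

$$\tfrac34a^2\rho^{2k}\le l+(m-2)^{-2},$$

which is the required bound on $k$. □

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

[2] E. Bach, A.E. Black, S. Huiberts and S. Kafer, "Beyond smoothed analysis: Analyzing the simplex method by the book," arXiv:2510.21613 (2025).

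[3] E. Bach, Y. Disser, S. Huiberts and N. Mosis, "An unconditional lower bound for the active-set method in almost-linear programming," arXiv:2507.16648 (2025).

[4] R.H. Byrd and G.A. Shultz, "A practical class of globally convergent active set strategies for linearly constrained optimization," Report CUCS238-82, University of Colorado (Boulder, 1982).

[5] X. Chen, Y. Li and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," in: *Proceedings of the 56th ACM Symposium on Theory of Computing* (2024).

[6] S. Chubanov, "A polynomial projection algorithm for linear feasibility problems," *Mathematical Programming* 153 (2015) 687–713.

[7] J. De Loera, J. Haddock and L. Rademacher, "The minimum Euclidean-norm point on a convex polytope: Wolfe's combinatorial algorithm is exponential," arXiv:1710.02608 (2017).

[8] B. Gärtner, "A subexponential algorithm for abstract optimization problems," *SIAM Journal on Computing* 24 (1995) 1018–1035.

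[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer-Verlag, Berlin, 1988).

[10] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific Journal of Mathematics* 10 (1960) 1257–1261.

[11] M. Hintermüller, K. Ito and K. Kunisch, "The primal-dual active set strategy as a semismooth Newton method," *SIAM Journal on Optimization* 13 (2002) 865–888.

[12] C. Lemaréchal, J.J. Strodiot and A. Bihain, "On a bundle algorithm for nonsmooth optimization," in: *Nonlinear Programming 4* (Academic Press, New York, 1981) pp. 245–282.

[13] J. Matoušek, M. Sharir and E. Welzl, "A subexponential bound for linear programming," *Algorithmica* 16 (1996) 498–516.

[14] A. Nemirovski, S. Onn and U.G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Mathematics of Operations Research* 35 (2010) 52–78.

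[15] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[16] E.R. Panier, "An active set method for solving linearly constrained nonsmooth optimization problems," *Mathematical Programming* 37 (1987) 269–292.

[17] J.B. Rosen, "The gradient projection method for nonlinear programming. Part I. Linear constraints," *SIAM Journal* 8 (1960) 181–217.

[18] H.K. Schultz, "A Kuhn–Tucker algorithm," *SIAM Journal on Control* 11 (1973) 438–445.

[19] "Finding the sink of an acyclic unique sink orientation takes superpolynomial time," arXiv:2612.37748 (2026).
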